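# The Polak-Ribière-Polyak Method with an Armijo-type Line Search Can Converge to Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai's Armijo-type line search drives the gradients of the original Polak-Ribière-Polyak method to zero. We show that this guarantee does not extend to almost sure avoidance of saddle points. For backtracking factors near $1/2$ and Armijo constants at most $1/16$, there are quadratics, already in two variables, on which the randomly started method converges to a nondegenerate saddle point with probability arbitrarily close to one. The escape probability has the least order possible for a descent method, and the attraction persists locally under small $C^2$ perturbations. We also add the test $\beta_{k+1}\le\omega$ to the line search. For all values of the other parameters, the method then almost surely avoids the saddle points of every function $\varphi(u)-\frac{\mu}{2}\|v\|^2$ with $\mu>0$ and Lipschitz gradient if and only if $\omega\le 3/4$.

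**Key words:** unconstrained optimization, conjugate gradient method, line search, saddle point, logistic map.

**AMS classification:** 65K05, 90C26.

## 1. Introduction

For the unconstrained problem

$$\min\ f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

a conjugate gradient method generates the iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. The Polak-Ribière-Polyak (PRP) method [11, 12] uses

$$\beta_{k+1}=g_{k+1}^T(g_{k+1}-g_k)/\|g_k\|^2. \tag{1.4}$$

Powell [13] showed that the PRP method can cycle away from all stationary points; see [4] for recent examples of this kind. Gilbert and Nocedal [5] obtained convergence by replacing negative values of (1.4) with zero. Grippo and Lucidi [6] kept the formula and changed the line search.

Dai [1] gave two backtracking line searches that test the next direction. His line search (A) yields $\liminf\|g_k\|=0$ for the Fletcher-Reeves (FR), conjugate descent (CD) and nonnegative PRP methods. His line search (B) yields $\lim\|g_k\|=0$ for the original PRP method.

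These theorems do not say which stationary points can be reached. One usually expects a randomly started descent method to miss those at which the Hessian has a negative eigenvalue. This is known for gradient descent and several related methods with small constant stepsizes [7], and for the heavy-ball method with a perturbed start [10]. Muşat and Boumal [9] proved it for gradient descent with a stabilized Armijo search and almost every initial trial stepsize.

There are exceptions for gradient descent. In [9, Remark 6] one step maps an open set onto a saddle point, but the effect disappears for almost every other stepsize. The example in [2, §1.1] relies on a lack of second derivatives. Neither effect occurs on a quadratic.

In this paper we show that the expectation fails for the PRP method with line search (B), even on

$$Q(u,v)=\tfrac12\,(au^2-\mu\|v\|^2),\qquad u\in\mathbb R,\quad v\in\mathbb R^{n-1},\quad n\ge2. \tag{1.5}$$

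Let the backtracking factor be near $1/2$ and the Armijo constant at most $1/16$. For a fixed $\mu>0$ and a sequence of values $a\to\infty$, the method converges to the saddle point from all starting directions except a fraction of order $a^{-1/2}$ (Theorem 2.6). No descent method has an exceptional fraction of smaller order. Near the saddle point, the attraction persists for a $C^2$-open set of functions (Theorem 2.7). We know of no earlier example of this behavior for the original PRP method with positive stepsizes.

We also determine which upper bounds on $\beta_k$ prevent it, for a class of separable functions that contains all quadratics with a saddle point. The bound $3/4$ suffices (Theorem 2.3). No larger bound suffices on this class, whatever the line search parameters are (Theorem 2.8). The example for the last statement has a Lipschitz gradient but is not $C^2$.

## 2. Main results

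We use the following line search. For $\omega=\infty$ it is line search (B) of [1], where $\sigma$ is called $\sigma_2$.

**Line Search (B$_\omega$).** *Fix $\lambda,\delta,\sigma\in(0,1)$ and $\omega\in(0,\infty]$. Take for $\alpha_k$ the first of the numbers $1,\lambda,\lambda^2,\dots$ for which (1.2)–(1.4) give*

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{2.1}$$

$$0\ne g_{k+1}^Td_{k+1}\le-\sigma\|d_{k+1}\|^2, \tag{2.2}$$

$$\beta_{k+1}\le\omega. \tag{2.3}$$

The method stops if a trial point satisfying (2.1) is stationary. We first check that (2.3) does not harm first-order convergence. The stepsize bound follows the argument of [1, Lemma 2.8].

**Lemma 2.1** *Let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$. Then the stepsizes of the PRP method with line search (B$_\omega$) are well defined and bounded away from zero. If $f$ is also bounded below, then $\sum_k\|g_k\|^2<\infty$.*

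**Proof** Assume that $0\neq g_k^Td_k\le-\sigma\|d_k\|^2$, as is the case for $k=1$. Then $\|d_k\|\le\|g_k\|/\sigma$, and (2.1) holds for every trial stepsize $\alpha\le2\sigma(1-\delta)/L$. With $\chi=L\alpha/\sigma^2$, formula (1.4) gives

$$|\beta_{k+1}|\le\chi(1+\chi),\qquad \|d_{k+1}+g_{k+1}\|\le\chi\|g_{k+1}\|.$$

Unless $g_{k+1}=0$, conditions (2.2) and (2.3) therefore hold when $1-\chi\ge\sigma(1+\chi)^2$ and $\chi(1+\chi)\le\omega$. The first assertion follows by induction.

If $f$ is bounded below, (2.1) and (2.2) now give $\sum\|d_k\|^2<\infty$. Since $\alpha_k\le1$,

$$\|g_{k+1}\|\le\|d_{k+1}\|+L\|g_{k+1}\|\,\|d_k\|^2/\|g_k\|^2.$$

If $\|g_k\|^2\ge2L\|d_k\|^2$, this gives $\|g_{k+1}\|\le2\|d_{k+1}\|$. Otherwise $\|g_{k+1}\|\le\|g_k\|+L\|d_k\|\le(\sqrt{2L}+L)\|d_k\|$. The second assertion follows. □

We study saddle points in the following setting.

**Assumption 2.2** *The variables split as $x=(u,v)$, where $v$ has at least one component, and*

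$$f(u,v)=\varphi(u)-\tfrac{\mu}{2}\|v\|^2, \tag{2.4}$$

*where $\mu>0$ and $\nabla\varphi$ is Lipschitz continuous.*

After a rigid change of variables, this covers every quadratic that has a stationary point and a negative Hessian eigenvalue. No stationary point of (2.4) is a local minimizer. Writing the $v$-part of $d_k$ as $\mu e_k$, we have $e_1=v_1$ and

$$v_{k+1}=v_k+\alpha_k\mu e_k,\qquad e_{k+1}=v_{k+1}+\beta_{k+1}e_k. \tag{2.5}$$

**Theorem 2.3** *Let Assumption 2.2 hold and let $v_1\ne0$. For any method (1.2)–(1.3) with positive stepsizes, assume that either $\beta_k\ge0$ for all $k$, or $-1/4\le\beta_k\le3/4$ for all $k$. Then $\|g_k\|\ge\mu\|v_1\|$ for all $k$. In particular, this holds for the PRP method with line search (B$_\omega$) if $\omega\le3/4$.*

**Proof** It suffices to show that no component of $v_k$ decreases in absolute value. By (2.5) and symmetry, we may take $v$ scalar and $v_1>0$. If all $\beta_k\ge0$, then all $e_k$ are positive and $v_k$ increases.

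In the second case we claim that $0<e_k<4v_k$. This is true for $k=1$. If it is true for $k$, then $v_{k+1}>v_k>e_k/4$, and so

$$0<v_{k+1}-\tfrac14e_k\le e_{k+1}\le v_{k+1}+\tfrac34e_k<4v_{k+1}.$$

Thus $v_k$ increases in this case too. Finally, (1.4) can be written as

$$\beta_{k+1}=\frac{\|g_{k+1}-g_k/2\|^2}{\|g_k\|^2}-\frac14\ \ge\ -\frac14, \tag{2.6}$$

which gives the last assertion. □

The first case covers the FR, CD and nonnegative PRP methods with line search (A) of [1].

The proof also suggests how the original PRP method might fail. Several large values of $\beta_k$ make $e_k$ much larger than $v_k$, and one negative value reverses it. A long step then cancels $v_k$. We must make the line search produce this pattern forever, and stably.

Suppose that $u$ is scalar and $v=e=0$. Write $d_k=-r_kg_k$ and $g_{k+1}=\rho_kg_k$. Then

$$\beta_{k+1}=\rho_k(\rho_k-1),\qquad r_{k+1}=1+(\rho_k-1)r_k. \tag{2.7}$$

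For $\rho_k\neq 0$, condition (2.2) holds strictly if $0<r_{k+1}\le1$ and fails if $r_{k+1}<0$.

On the quadratic (1.5) we have $\rho_k=1-a\alpha_kr_k$, so (2.7) becomes the logistic map $r_{k+1}=1-a\alpha_kr_k^2$. Given integers $i_1,\dots,i_p$, we therefore define the polynomials

$$R_1(c)=1,\qquad R_{k+1}(c)=1-c\lambda^{-i_k}R_k(c)^2. \tag{2.8}$$

For a number $c_0>0$, put

$$\bar r_k=R_k(c_0),\quad t_k=c_0\lambda^{-i_k}\bar r_k,\quad b_k=t_k(t_k-1),\quad m_1=1,\quad m_{k+1}=1+b_km_k. \tag{2.9}$$

The next lemma uses a classical device of one-dimensional dynamics (see [8]). The orbit stays near a repelling fixed point for a long time and then lands on the critical point $0$.

**Lemma 2.4** *There is an open interval $\Lambda\subset(0,1)$ containing $1/2$ such that, for each $\lambda\in\Lambda$, one can choose $p$, $i_1,\dots,i_p\in\{0,1,2,3\}$ and $c_0>0$ with the following properties:*

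*(i) for $1\le k\le p$, we have $0<\bar r_k\le1$, $\ 0<t_k<15/8$, $\ t_k\ne1$ and $t_k/\lambda>\min\{2,1/\bar r_k\}$;*

*(ii) $R_{p+1}(c_0)=0$ and $R_{p+1}'(c_0)\ne0$;*

*(iii) $m_{p+1}<0$.*

**Proof** By (ii) and the implicit function theorem, the properties persist under small changes of $\lambda$. So let $\lambda=1/2$. Take $p=N+7$, with $N$ large, and let $\nu_k=2^{i_k}$ be given by

$$(\nu_1,\dots,\nu_p)=(1,\underbrace{8,\dots,8}_{N},4,4,8,2,8,4).$$

For $c\in I=[0.646,\,0.647]$, run (2.8) backwards from zero:

$$s_{p+1}=0,\qquad s_k=\sqrt{(1-s_{k+1})/(\nu_kc)}\quad(k=p,\dots,2).$$

Substituting the endpoints, row by row, gives the following enclosures.

| $k$ | $\nu_k$ | $s_k$ | $\nu_kcs_k$ |
|---|---|---|---|
| $p$ | 4 | [0.621, 0.623] | [1.60, 1.62] |
| $p-1$ | 8 | [0.269, 0.271] | [1.39, 1.41] |
| $p-2$ | 2 | [0.750, 0.753] | [0.96, 0.98] |
| $p-3$ | 8 | [0.218, 0.220] | [1.12, 1.14] |
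| $p-4$ | 4 | [0.548, 0.551] | [1.41, 1.43] |
| $p-5$ | 4 | [0.416, 0.419] | [1.07, 1.09] |
| $2,\dots,N+1$ | 8 | [0.334, 0.361] | [1.72, 1.87] |

The last row holds because $s\mapsto\sqrt{(1-s)/(8c)}$ maps $[0.33,0.42]$ into $[0.334,0.361]$. This map has Lipschitz constant less than $1/3$ there. Hence, as $N\to\infty$, the number $s_2$ tends to the positive root $s^*(c)$ of $8cs^2+s=1$.

The difference $s^*(c)-(1-c)$ has the sign of $1-8(1-c)^2$, which is negative at $0.646$ and positive at $0.647$. For every large $N$ there is thus a $c_0\in I$ with $s_2=1-c_0=R_2(c_0)$. It follows that $\bar r_k=s_k$ for $2\le k\le p+1$, and the last column of the table encloses $t_k$.

We have $t_k>1$ except for $k=1$ and $k=p-2$. In these two cases $2t_k\bar r_k>1$. Together with the table, this proves (i).

Put $D_k=R_k'(c_0)$. Then $D_2=-1$ and $D_{k+1}=-t_k(2D_k+\bar r_k/c_0)$. Hence $|D_3|\ge1.72(2-0.56)>2$. For $k\ge3$, the bound $|D_k|>2$ implies $|D_{k+1}|\ge0.96(4-1.2)>2$. This proves (ii).

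Finally, $m_2>0$ and $b_k>1$ for $2\le k\le N+1$, so $m_{N+2}>N$. The last six steps give

$$m_{p+1}=(b_{p-5}\cdots b_p)\,m_{N+2}+O(1)\qquad(N\to\infty).$$

By the table, the six factors are bounded away from zero and exactly one is negative. So (iii) holds for large $N$. □

Now fix $\lambda\in\Lambda$ and the data of Lemma 2.4. In (1.5), take

$$\mu=-1/m_{p+1}. \tag{2.10}$$

For $\theta\in(0,1)$ and a large integer $j$, property (ii) gives a solution $c=c_0+O(\lambda^j)$ of $cR_{p+1}(c)=\theta\lambda^j$. We set

$$a=c\lambda^{-j},\qquad\varepsilon=1/a,\qquad\text{so that}\qquad R_{p+1}(c)=\varepsilon\theta. \tag{2.11}$$

A pair $(x,d)$ with $u\ne0$ is described by $u$ and the scale-free coordinates $(r,y,z)$ defined by

$$d=(-rau,\ \mu e),\qquad y=\frac{v}{\sqrt a\,u},\qquad z=\frac{e}{\sqrt a\,u}. \tag{2.12}$$

Consider a PRP step on $Q$ with stepsize $\alpha$. Put $\rho=1-a\alpha r$, and mark the new values by $+$. For $\rho\ne0$, direct substitution gives

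$$u_+=\rho u,\qquad y_+=\frac{y+\alpha\mu z}{\rho},\qquad r_+=1+\frac{\beta r}{\rho},\qquad z_+=y_++\frac{\beta z}{\rho}, \tag{2.13}$$

$$\beta=\frac{\rho(\rho-1)+\varepsilon\alpha\mu^3(y+\alpha\mu z)^Tz}{1+\varepsilon\mu^2\|y\|^2}. \tag{2.14}$$

Conditions (2.1) and (2.2) become, respectively,

$$a\alpha\,(r^2-\varepsilon^2\mu^3\|z\|^2)\le2(1-\delta)(r+\varepsilon\mu^2y^Tz), \tag{2.15}$$

$$0\ne r_++\varepsilon\mu^2y_+^Tz_+\ge\sigma(r_+^2+\varepsilon\mu^2\|z_+\|^2). \tag{2.16}$$

We show that the method returns repeatedly to the compact set

$$K=\{(r,y,z):\ |r-1|\le2\varepsilon\theta^2,\ \ \|y\|\le\theta,\ \ \|z-y\|\le\theta^{3/2}\}. \tag{2.17}$$

**Lemma 2.5** *Let $\lambda\in\Lambda$, $0<\delta\le1/16$, $0<\sigma<1$ and $5/3\le\omega\le\infty$. There are $\theta,q\in(0,1)$ such that the following holds for all large $j$. Start the PRP method with line search (B$_\omega$) on $Q$ from any pair $(x_1,d_1)$ with coordinates in $K$. Then*

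$$\alpha_k=\lambda^{j-i_k}\quad(1\le k\le p),\qquad\alpha_{p+1}=1. \tag{2.18}$$

*These stepsizes satisfy (2.1)–(2.3) strictly. Every rejected trial stepsize strictly increases $Q$ or produces a strict ascent direction. Moreover, $0<|u_{p+2}|\le q|u_1|$, and $(r_{p+2},y_{p+2},z_{p+2})$ lies in the interior of $K$.*

**Proof** Throughout, $\theta$ and $\varepsilon$ are small, and the constants in $O(\cdot)$ do not depend on them or on the initial pair. We first follow the stepsizes (2.18), and then verify that the line search selects them.

For $k\le p$ we have $a\alpha_k=c\lambda^{-i_k}$. Since $t_k\ne1$, induction in (2.13)–(2.14) gives

$$r_k=R_k(c)+O(\varepsilon\theta^2),\qquad y_k,\,z_k=O(\theta)\qquad(k\le p+1), \tag{2.19}$$

$$\rho_k=1-t_k+O(\varepsilon),\qquad\beta_{k+1}=\rho_k(\rho_k-1)+O(\varepsilon\theta^2)=b_k+O(\varepsilon)\qquad(k\le p). \tag{2.20}$$

By (2.11), $r_{p+1}=\varepsilon\theta(1+O(\theta))$. For the unit step it follows that

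$$\rho_{p+1}=1-\theta+O(\theta^2),\qquad\beta_{p+2}=-\theta+O(\theta^2),$$

and hence

$$r_{p+2}=1-\varepsilon\theta^2(1+O(\theta)),\qquad z_{p+2}-y_{p+2}=O(\theta^2). \tag{2.21}$$

As $0<|1-t_k|<1$, the ratio $|u_{p+2}/u_1|$ lies between a positive constant and a constant $q<1$.

Put $w=\sqrt a\,|u_1|$. Then $\|v_1\|\le\theta w$ and $\|e_1-v_1\|\le\theta^{3/2}w$. Since $\alpha_k=O(\varepsilon)$ for $k\le p$, relations (2.5), (2.9) and (2.20) give

$$v_k=v_1+O(\varepsilon\theta w),\qquad e_k=m_kv_1+O\big((\theta^{3/2}+\varepsilon\theta)w\big)\qquad(k\le p+1).$$

By (2.10), the leading terms cancel in $v_{p+2}=v_{p+1}+\mu e_{p+1}$. Therefore

$$y_{p+2}=O(\theta^{3/2}+\varepsilon\theta). \tag{2.22}$$

By (2.21) and (2.22), the final coordinates lie in the interior of $K$.

Next we check that the stepsizes (2.18) are acceptable. For $k\le p$, condition (2.15) holds strictly because $t_k<15/8\le2(1-\delta)$. For $k=p+1$, its left side is $O(\varepsilon\theta^2)$ and its right side is $2(1-\delta)\varepsilon\theta(1+O(\theta))$.

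For $k<p$, condition (2.16) holds strictly because $\bar r_{k+1}>\sigma\bar r_{k+1}^2$. For $k=p$, its two sides are $\varepsilon\theta(1+O(\theta))$ and $O(\varepsilon\theta^2)$. For $k=p+1$, they are $1+O(\varepsilon)$ and $\sigma+O(\varepsilon)$. Condition (2.3) holds strictly because $b_k<105/64<5/3$ and $\beta_{p+2}<0$.

It remains to reject $\alpha=\alpha_k\lambda^{-i}$ for $k\le p$ and $i\ge1$. Put $t=t_k\lambda^{-i}$. Uniformly in $i$,

$$\frac{\alpha\,d_k^T\nabla^2Q\,d_k}{-g_k^Td_k}=\frac{a\alpha(r_k^2-\varepsilon^2\mu^3\|z_k\|^2)}{r_k+\varepsilon\mu^2y_k^Tz_k}=t(1+O(\varepsilon)).$$

The possible values of $t$ greater than $2$ have a least element. So for all of them this ratio exceeds $2$, and $Q$ increases.

By Lemma 2.4(i), the finitely many other values satisfy $1\le1/\bar r_k<t\le2$. For these, $\rho$ is bounded away from zero and

$$r_++\varepsilon\mu^2y_+^Tz_+=1-t\bar r_k+O(\varepsilon)<0.$$

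The next direction is then an ascent direction. □

**Theorem 2.6** *Let $n\ge2$, $\lambda\in\Lambda$, $0<\delta\le1/16$, $0<\sigma<1$ and $5/3\le\omega\le\infty$. There are constants $\mu,\theta>0$ and a sequence of values $a\to\infty$ for which the PRP method with line search (B$_\omega$), applied to (1.5), converges R-linearly to the saddle point $0$ from every point of the cone*

$$\mathcal C=\{(u,v):\ u\ne0,\ \ \|v\|\le\theta\sqrt a\,|u|\}. \tag{2.23}$$

*If $x_1$ has a rotation-invariant distribution with no mass at $0$, then*

$$C_1a^{-1/2}\le\operatorname{Prob}\{x_k\not\to0\}\le C_2a^{-1/2}, \tag{2.24}$$

*with $C_1,C_2>0$ independent of $a$. The lower bound holds for every method whose function values are nonincreasing.*

**Proof** If $x_1\in\mathcal C$ and $d_1=-g_1$, then $r_1=1$, $z_1=y_1$ and $\|y_1\|\le\theta$. So Lemma 2.5 applies to each successive block of $p+1$ iterations. In every block $|u|$ is multiplied by at most $q$. For fixed $a$, all iterates of a block are bounded by a constant times its initial $|u|$. This proves the first assertion.

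For fixed $n$, the probability that $|u_1|<s\|v_1\|$ has exact order $s$ as $s\to0$. Taking $s=1/(\theta\sqrt a)$ gives the upper bound in (2.24). For $s=\sqrt{\mu/a}$ the event is $Q(x_1)<0$, and on it no method with nonincreasing function values converges to $0$. □

The attraction does not depend on $f$ being exactly quadratic or separable.

**Theorem 2.7** *Fix the parameters and one quadratic $Q$ from Theorem 2.6. There are $\eta,M>0$ with the following property. Let $x^*$ be a stationary point of $f$, and let $f$ be $C^2$ with $\|\nabla^2f-\nabla^2Q\|\le\eta$ on the ball $\|x-x^*\|\le\xi$. Then the method converges R-linearly to the saddle point $x^*$ from every $x_1\in x^*+\mathcal C$ with $\|x_1-x^*\|\le\xi/M$.*

**Proof** Assume that $x^*=0$ and $f(0)=0$. Let $S$ be the compact set of pairs $(x,d)$ with $|u|=1$ and coordinates (2.12) in $K$. Choose $M$ so that, for $Q$, all iterates and trial points of a block started in $S$ have norm at most $M-1$.

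For $0<s\le\xi/M$, put $f_s(x)=s^{-2}f(sx)$. On the ball of radius $M$,

$$|f_s-Q|\le\eta M^2/2,\qquad\|\nabla f_s-\nabla Q\|\le\eta M.$$

A block for $Q$ involves finitely many tests, each decided by a strict inequality, and the denominators in (1.4) are nonzero. By compactness and Lemma 2.5, if $\eta$ is small, a block for $f_s$ started in $S$ also uses the stepsizes (2.18). It ends with coordinates in $K$ and with $0<|u|\le(1+q)/2$.

For $x\in\mathcal C$ with $|u|=1$, the pair $(x,-\nabla f_s(x))$ has $r-1=O(\eta)$ and $z-y=O(\eta)$. So it belongs to $S$ for small $\eta$.

Dividing the iterates and directions for $f$ by $s$ gives those for $f_s$. The theorem follows by induction, taking for $s$ the value of $|u|$ at the start of each block. □

For example, with $n=2$ the theorem applies to $Q(x)+\frac14\|x\|^4$. This polynomial has bounded level sets, and its only stationary points are the saddle point and two global minimizers. If $x_1$ is uniformly distributed in a sufficiently small disc about $0$, the method converges to the saddle point with probability $1-O(a^{-1/2})$.

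We now show that the constant $3/4$ in Theorem 2.3 cannot be increased for any line search parameters. As in [13], we prescribe the iterates first and interpolate afterwards.

**Theorem 2.8** *Let $\lambda,\delta,\sigma\in(0,1)$ and $3/4<\omega\le\infty$. There is a function of two variables satisfying Assumption 2.2, with $\inf_{u\ne0}\varphi(u)/u^2>0$ and $\varphi(0)=0$, on which the PRP method with line search (B$_\omega$) converges to the saddle point $0$ from a nonempty open set of starting points.*

**Proof** *Step 1: the data.* Choose $\tau\in(3/2,2)$, transcendental over $\mathbb Q(\lambda)$, such that $b=\tau(\tau-1)<\omega$. Since $b>3/4$, there is an even $N\ge2$ with $1+b+\dots+b^{N-1}>4$. Put $p=N+3$, $r_*=1/(1+\tau)$ and

$$(\rho_1,\dots,\rho_p)=(r_*,\underbrace{1-\tau,\dots,1-\tau}_{N},\tfrac12,1).$$

Starting from $r_1=1$, relation (2.7) gives

$$r_2=\dots=r_{p-1}=r_*,\qquad r_p=1-r_*/2,\qquad r_{p+1}=1,$$

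$$(\beta_2,\dots,\beta_{p+1})=\big(-r_*(1-r_*),\,b,\dots,b,\,-\tfrac14,\,0\big).$$

Let $m_1=1$ and $m_{k+1}=1+\beta_{k+1}m_k$. Then $m_2>0$ and $m_{p-1}>4$, so $m_p<0$. We take $\mu=-1/m_p$.

The slopes of $\varphi$ along the orbit will be $\gamma_1=1$ and $\gamma_{k+1}=\rho_k\gamma_k$. Put $q=\gamma_{p+1}=r_*(\tau-1)^N/2\in(0,1)$. The $u$-parts of the directions will be $-\Delta_k$, where $\Delta_k=r_k\gamma_k$. Thus

$$\Delta_1=1,\qquad\Delta_k=\frac{(1-\tau)^{k-2}}{(1+\tau)^2}\quad(2\le k<p),\qquad\Delta_p=q(1-r_*/2). \tag{2.25}$$

Let $\varepsilon=\lambda^j$ with $j$ large. Set $\alpha_k=\varepsilon$ for $k<p$ and $\alpha_p=1$, and define

$$u_1=\frac1{1-q}\sum_{k=1}^p\alpha_k\Delta_k,\qquad u_{k+1}=u_k-\alpha_k\Delta_k. \tag{2.26}$$

Then $u_{p+1}=qu_1$, and all $u_k$ are positive for small $\varepsilon$. The trial points to be rejected are

$$u_k-\lambda^i\Delta_k,\qquad1\le k<p,\quad0\le i<j. \tag{2.27}$$

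*Step 2: separation of the points.* Call two numbers equivalent if their ratio is an integer power of $q$. We claim that $u_1,\dots,u_p$ are pairwise inequivalent, and that each point (2.27) is nonzero and equivalent to none of them. By transcendence, it suffices to prove this for the corresponding rational functions of $\tau$. The degree of such a function means its order of growth as $\tau\to\infty$.

Each point in question is $u_1$ minus a nonnegative combination of $\Delta_1,\dots,\Delta_{p-1}$. As $\tau\to\infty$, we have $u_1\to-1$ and $(\Delta_1,\Delta_2,\Delta_3,\Delta_4)\to(1,0,0,1)$. For $2\le k<p$, the degree of $\Delta_k$ is $k-4$. So each point is a nonzero function of degree between $0$ and $N-2$. Since $q$ has degree $N-1$, equivalent points must be equal.

For $\alpha>\varepsilon$, the difference $u_l-(u_k-\alpha\Delta_k)$ equals

$$\varepsilon(\Delta_l+\dots+\Delta_{k-1})+\alpha\Delta_k\quad(l\le k),\qquad(\alpha-\varepsilon)\Delta_k-\varepsilon(\Delta_{k+1}+\dots+\Delta_{l-1})\quad(l>k).$$

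Also $u_k-u_l=\varepsilon(\Delta_k+\dots+\Delta_{l-1})$ for $k<l\le p$. In each case the coefficients are not all zero and change sign at most once.

The functions $\Delta_2,\dots,\Delta_{p-1}$ are linearly independent. Hence every linear relation among $\Delta_1,\dots,\Delta_{p-1}$ is a multiple of

$$\Delta_1-4\Delta_2+4\Delta_3-\Delta_4=0,$$

whose coefficients change sign three times. The claim follows.

*Step 3: the function.* For $u>0$, let $\varphi(u)=u^2\psi(\ln u)$, where $\psi$ is smooth, positive and periodic with period $\ln(1/q)$. For $u\le0$, let $\varphi(u)=Cu^2$ with $C>0$. Then $\varphi'$ is Lipschitz continuous, $\inf_{u\neq0}\varphi(u)/u^2>0$, and

$$f(qx)=q^2f(x). \tag{2.28}$$

Let $F>0$. By Step 2, we can choose $\psi$ and $C$ so that $\varphi>F$ at all points (2.27) and, for $1\le k\le p$,

$$\varphi(u_k)=Fq^{2(k-1)/p},\qquad\varphi'(u_k)=\gamma_k,\qquad\varphi''(u_k)=\begin{cases}-4\dfrac{1+\tau}{2-\tau},&k=p-1,\\[2mm]0,&\text{otherwise}.\end{cases} \tag{2.29}$$

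By (2.28), these formulas also hold for $k=p+1$.

Take $F$ so large that (2.1) holds strictly at each of the $p$ prescribed steps. Conditions (2.2) and (2.3) hold strictly because $0<r_k\le1$ and $\beta_k\le b<\omega$. All larger trial stepsizes strictly increase $f$.

So the line search selects $\alpha_1,\dots,\alpha_p$ from every initial pair $(x_1,d_1)$ near

$$P=\big((u_1,0),\,(-1,0)\big).$$

Near $P$, the map $T(x_1,d_1)=q^{-1}(x_{p+1},d_{p+1})$ is therefore smooth, and $T(P)=P$.

*Step 4: stability.* At $v=e=0$, the first derivatives of (1.4) with respect to $(v,e)$ vanish. Hence $DT(P)$ splits into a block for $(u,\Delta)$ and a block for $(v,e)$. By (2.29), its entries are polynomials in $\varepsilon$ whose coefficients do not depend on $j$, $F$, $C$ or $\psi$. We show that both blocks are nilpotent at $\varepsilon=0$.

Denote first variations by a dot. At $\varepsilon=0$ we have $\dot u_k=\dot u_1$ for $k\le p$, and the only slope that varies is $\gamma_{p-1}$. Since $\beta_{p+1}=\dot\beta_{p+1}=0$, we always have $\dot\Delta_{p+1}=0$.

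Suppose now that $\dot\Delta_1=0$. Differentiating $\Delta_{k+1}=\gamma_{k+1}+\rho_k(\rho_k-1)\Delta_k$ gives

$$\dot\Delta_{p-1}=\big(1+(1-2\tau)r_*\big)\dot\gamma_{p-1}=\frac{2-\tau}{1+\tau}\,\varphi''(u_{p-1})\,\dot u_1=-4\dot u_1.$$

The function $\rho(\rho-1)$ is stationary at $\rho=1/2$, so $\dot\Delta_p=-\frac14\dot\Delta_{p-1}=\dot u_1$. Thus $\dot u_{p+1}=\dot u_1-\dot\Delta_p=0$, and the first block has square zero.

In the second block we always have $\dot e_{p+1}=\dot v_{p+1}$, because $\beta_{p+1}=0$. If $\dot e_1=\dot v_1$, then (2.5) gives $\dot v_{p+1}=(1+\mu m_p)\dot v_1=0$. So this block has square zero as well.

For large $j$, the spectral radius of $DT(P)$ is consequently less than one, and $P$ is an asymptotically stable fixed point of $T$. If $x_1$ is near $(u_1,0)$, then $(x_1,-g_1)$ is near $P$. By (2.28),

$$(x_{lp+1},d_{lp+1})=q^{\,l}\,T^l(x_1,-g_1)\qquad(l\ge0).$$

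Hence $x_k\to0$. □

## 3. Some Discussions

We have shown that the first-order convergence theorem of [1] for the original PRP method cannot in general be strengthened to almost sure avoidance of saddle points. Under Assumption 2.2, the test $\beta_{k+1}\le\omega$ restores avoidance exactly when $\omega\le3/4$, by Theorems 2.3 and 2.8. The test needs no further evaluations, and by Lemma 2.1 it preserves first-order convergence.

The quadratic example uses the fact that (2.2) bounds $\|d_k\|$ from above but not from below. Before each unit step, $\|d_k\|/\|g_k\|=O(a^{-1/2})$. In particular, the estimate $\|g_{k+1}\|\le(1-\sigma^2)^{-1}\|d_{k+1}\|$ in [1, (2.40)] does not hold in general. The conclusion of [1, Theorem 2.9] is unaffected, since the end of the proof of Lemma 2.1 can replace that estimate.

In Lemma 2.5, every rejected step increases $Q$ or produces an ascent direction. Theorem 2.6 therefore remains true if (2.2) is weakened to $g_{k+1}^Td_{k+1}<0$. It also remains true if (2.1) is weakened to the mixed decrease condition proposed in [1, (3.1)].

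Several questions remain open. For $\lambda\in\Lambda$ and $\delta\le1/16$, the bound $\omega\le3/4$ is safe on quadratics and $\omega\ge5/3$ is not. We do not know what happens in between. The function in Theorem 2.8 does not settle this: it is not twice differentiable at $0$, and other stationary points accumulate there. We also do not know whether quadratic examples exist for all $\lambda$ and $\delta$. Our construction needs $\delta<1/4$, since otherwise $t_k\le3/2$ and $b_k\le3/4$.

Finally, all results are for exact arithmetic. The set of Hessians obtained in Theorem 2.7 is open but very small, and we make no claim about how often the phenomenon occurs in computation.
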